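# A Short Convergence Proof for Pre-Conditioned Distributed Solution of Linear Equations under Constant Communication Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chakrabarti, Gupta and Chopra proposed a pre-conditioned gradient flow for solving linear equations over a network. Their main theorem says that all agents converge to the solution if the system is consistent and has full column rank, the graph is undirected and connected, and the delays are constant. We give a short proof that uses only calculus and linear algebra. After a suitable weighting of the errors, a classical energy functional is non-increasing. The functional is also integrable in time, so it tends to zero. No scattering variables, invariance principle or consensus argument are needed. Under the same assumptions, the proof also gives an explicit exponential rate.**

## I. INTRODUCTION

Consider a linear system

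$$Ax=b,\qquad A\in\mathbb R^{N\times n}, \tag{1}$$

whose rows are split into blocks $(A^i,b^i)$, one for each of $m\ge2$ agents. The agents are the nodes of a fixed undirected graph $\mathbb G$ without loops. A message from agent $j$ reaches its neighbour $i$ after a constant delay $\tau^{ji}>0$. Table I lists the notation.

Chakrabarti, Gupta and Chopra [1] fix parameters $k,\eta>0$ and give agent $i$ the pre-conditioner

$$K^i=k\,(H^i+d^iI_n)^{-1}\succ0. \tag{2}$$

This is the unique solution of their Lyapunov equation $N^iK^i+K^iN^i=2kI_n$, where $N^i=H^i+d^iI_n$. In their Algorithm 1, the estimate of agent $i$ obeys

$$\dot x^i(t)=K^i\Big[\eta(\eta I_n+K^i)^{-1}\sum_{j\in\mathcal N^i}\big(x^j(t-\tau^{ji})-x^i(t)\big)-(A^i)^T\big(A^ix^i(t)-b^i\big)\Big]. \tag{3}$$

The convergence of (3) is Theorem 1 of [1], and the proof given there is the only one we know. It adapts the scattering framework of Hatanaka, Chopra, Ishizaki and Li [2]. Later work on this kind of pre-conditioning [3] assumes a synchronous network, and related flows without delays are studied in [4]. Delay robustness of averaging with scalar weights is treated in [5], [6], whereas the gains in (3) are matrices that vary between agents.

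Our proof draws on three earlier ideas. The energy functional has the form that Chopra and Spong [7], [8] used to synchronize passive systems under delays. Passing a property from neighbour to neighbour appears in the proof of [2, Theorem 2], where the property is convergence of one coordinate. Deducing decay from an integral bound goes back at least to Datko [9]. What we add is a weighting that makes the functional apply directly to (3), and the observation that passing square-integrability along the edges removes the need to prove consensus. We invoke no theorem from these papers.

TABLE I: Notation

| Symbol | Meaning |
|---|---|
| $\mathcal N^i$, $d^i$ | the neighbours of agent $i$, and their number |
| $H^i$ | $(A^i)^TA^i$ |
| $\tau$ | the largest delay |
| $\lVert\cdot\rVert$ | Euclidean norm, or the induced matrix norm |
| $M\succ0$, $M\succeq0$ | $M$ is symmetric positive definite, or semi-definite |
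| $\mathcal L_2$ | functions that are square-integrable on some half-line $[t_0,\infty)$ |

### A. Summary of Contributions

We work under the hypotheses of [1].

**Assumption 1:** The data are noise-free, that is, $b=Ax^*$ for some $x^*\in\mathbb R^n$.

**Assumption 2:** The graph $\mathbb G$ is connected.

**Assumption 3:** The matrix $A$ has full column rank.

Under these assumptions we obtain the following.

1) A self-contained proof of [1, Theorem 1], for all $k,\eta>0$ and all constant delays (Theorem 1).
2) An explicit exponential rate (Corollary 1). No rate is given in [1].

In [1] it is also assumed that $\tau^{ij}=\tau^{ji}$, and that every $A^i$ has a nontrivial kernel, which forces $m\ge2$. We use neither condition.

## II. SHORTCOMING OF THE SCATTERING-BASED PROOF

The argument in [1] starts from an auxiliary system with link signals $r_{ij}$ and scattering variables. It bounds $r_{ij}$ using a Schur stability lemma and a difference equation. It then applies LaSalle's principle for delay systems to obtain consensus, and identifies the limit by proving $\sum_iK^iH^i\succ0$. Finally, it matches the auxiliary system with (3).

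The last step has a gap as written. Equations (8) and (9) of [1] define the outgoing scattering variable by

$$\sqrt{2\eta}\,\vec s_{ij}=\eta r_{ij}-K^i(r_{ij}-x^i),$$

while equation (33) there sets $\sqrt{2\eta}\,\vec s_{ij}=\eta x^i$. These agree only if $(\eta I_n-K^i)(r_{ij}-x^i)=0$. Unless $\eta$ is an eigenvalue of $K^i$, this means $r_{ij}=x^i$. By equation (35) of [1], it follows that $x^j(t-\tau^{ji})=x^i(t)$, which does not hold on general trajectories. The theorem is nevertheless true, as we show by working with (3) itself.

## III. PROPOSED PROOF

The initial estimates $x^i(0)$ are arbitrary. For $0\le t<\tau^{ji}$, agent $i$ may use any integrable function in place of $x^j(t-\tau^{ji})$, chosen separately for each link. On successive intervals of length $\min\tau^{ji}$, equation (3) is a linear ordinary differential equation with a known input. It therefore has a unique solution, which is continuous on $[0,\infty)$ and continuously differentiable on $[\tau,\infty)$. We use (3) only for $t\ge\tau$, when the start-up values no longer appear in it.

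Define the errors and their delayed differences by

$$e^i(t)=x^i(t)-x^*,\qquad z^{ij}(t)=e^j(t-\tau^{ji})-e^i(t)\quad(j\in\mathcal N^i). \tag{4}$$

We weight each error by the inverse of the agent's consensus gain in (3), which is

$$P^i=(K^i)^{-1}+\eta^{-1}I_n .$$

For $t\ge\tau$, the energy is

$$V(t)=\sum_i e^i(t)^TP^ie^i(t)+\sum_i\sum_{j\in\mathcal N^i}\int_{t-\tau^{ji}}^{t}\|e^j(u)\|^2\,du\;\ge\;\frac1\eta\sum_i\|e^i(t)\|^2. \tag{5}$$

### A. Convergence Analysis

The first lemma shows that the energy never increases.

***Lemma 1:*** Under Assumptions 1–3, for $t\ge\tau$,

$$\dot V\le-\sum_i\sum_{j\in\mathcal N^i}\|z^{ij}\|^2-2\sum_i\|A^ie^i\|^2. \tag{6}$$

*Proof:* See Appendix A. ∎

Each signal on the right of (6) is therefore square-integrable. A constant delay preserves this property, so it spreads through the graph.

***Lemma 2:*** Under Assumptions 1–3, $e^i\in\mathcal L_2$ for every $i$.

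*Proof:* See Appendix B. ∎

The energy is thus both monotone and integrable, which gives the main result.

***Theorem 1:*** Let Assumptions 1–3 hold. For all $k,\eta>0$ and all constant delays $\tau^{ji}>0$, every solution of (3) satisfies $x^i(t)\to x^*$ as $t\to\infty$, for every agent $i$.

*Proof:* See Appendix C. ∎

## IV. RATE OF CONVERGENCE

This section is not needed for Theorem 1. It records what the same argument gives when the constants are kept. Let $D$ be the diameter of $\mathbb G$ and $\sigma>0$ the smallest singular value of $A$. Put

$$C=\frac1{\sigma^2}\Big(\frac m2+D\sum_l\|A^l\|^2\Big)\sum_i\big(\|P^i\|+\tau d^i\big),\qquad T=(D+1)\tau+2C.$$

***Corollary 1:*** Under the hypotheses of Theorem 1, $V(s+T)\le V(s)/2$ for all $s\ge\tau$. Consequently,

$$\sum_i\|x^i(t)-x^*\|^2\le2\eta\,V(\tau)\,2^{-(t-\tau)/T}\qquad(t\ge\tau).$$

*Proof:* See Appendix D. ∎

## V. DISCUSSION

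Each assumption has one role in the proof. Consistency makes the error equation homogeneous. Connectivity carries the information in each block $A^l$ to every agent. Full column rank recovers $e^i$ from $Ae^i$. The only limit taken is that of a monotone scalar function, so we need neither LaSalle's principle, nor Barbalat's lemma, nor the spectral theory of delay equations.

With the other data fixed, the bound $T$ on the halving time grows linearly in the largest delay. We do not claim that it is sharp. It also depends on $\sigma$, so it does not show that pre-conditioning removes the effect of ill-conditioning.

## REFERENCES

[1] K. Chakrabarti, N. Gupta, and N. Chopra. On distributed solution of ill-conditioned system of linear equations under communication delays.

[2] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li. Passivity-based distributed optimization with communication delays using PI consensus algorithm. *IEEE Transactions on Automatic Control*, 63(12):4421–4428, 2018. Theorem numbering follows arXiv:1609.04666.

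[3] K. Chakrabarti, N. Gupta, and N. Chopra. On preconditioning of decentralized gradient-descent when solving a system of linear equations. *IEEE Transactions on Control of Network Systems*, 2022.

[4] G. Shi, B. D. O. Anderson, and U. Helmke. Network flows that solve linear equations. *IEEE Transactions on Automatic Control*, 2017. arXiv:1510.05176.

[5] L. Moreau. Stability of continuous-time distributed consensus algorithms. arXiv:math/0409010, 2004.

[6] A. V. Proskurnikov and G. Calafiore. New results on delay robustness of consensus algorithms. arXiv:2009.02714, 2020.

[7] N. Chopra and M. W. Spong. On synchronization of networked passive systems with time delays and application to bilateral teleoperation. In *SICE Annual Conference*, 2005.

[8] N. Chopra and M. W. Spong. Passivity-based control of multi-agent systems. In *Advances in Robot Control*, pages 107–134. Springer, 2006.

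[9] R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. *Journal of Mathematical Analysis and Applications*, 32:610–616, 1970.

## APPENDIX

### A. Proof of Lemma 1

Multiply (3) by $P^i$. Since $P^iK^i=\eta^{-1}(\eta I_n+K^i)$ and $b^i=A^ix^*$,

$$P^i\dot e^i=\sum_{j\in\mathcal N^i}z^{ij}-H^ie^i-\eta^{-1}K^iH^ie^i .$$

By (2), $K^i$ and $H^i$ are commuting positive semi-definite matrices, so $K^iH^i\succeq0$. Differentiating (5) therefore gives

$$\dot V\le\sum_i\sum_{j\in\mathcal N^i}\Big(2(e^i)^Tz^{ij}+\|e^j\|^2-\|e^i+z^{ij}\|^2\Big)-2\sum_i\|A^ie^i\|^2,$$

where we wrote $e^j(t-\tau^{ji})$ as $e^i+z^{ij}$. The bracket equals $\|e^j\|^2-\|e^i\|^2-\|z^{ij}\|^2$. Every edge occurs in both directions, so the terms $\|e^j\|^2-\|e^i\|^2$ cancel, leaving (6). ∎

### B. Proof of Lemma 2

Since $V\ge0$, integrating (6) shows that every $z^{ij}$ and every $A^ie^i$ lies in $\mathcal L_2$. Fix an agent $l$. For neighbours $i$ and $j$, definition (4) gives

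$$A^le^i(t)=A^le^j(t-\tau^{ji})-A^lz^{ij}(t). \tag{7}$$

Hence $A^le^j\in\mathcal L_2$ implies $A^le^i\in\mathcal L_2$. Since $A^le^l\in\mathcal L_2$ and $\mathbb G$ is connected, $A^le^i\in\mathcal L_2$ for every $i$. This holds for every $l$, so $Ae^i\in\mathcal L_2$. As $A$ has a left inverse, $e^i\in\mathcal L_2$. ∎

### C. Proof of Theorem 1

Integrate (5) over $[s,\infty)$, where $s\ge\tau$, and exchange the order of integration in the delay terms. This gives

$$\int_s^\infty V\,dt\le\sum_i\big(\|P^i\|+\tau d^i\big)\int_{s-\tau}^\infty\|e^i\|^2\,dt. \tag{8}$$

The right side is finite by Lemma 2 and the continuity of $e^i$. So $V$ is non-negative, integrable and, by Lemma 1, non-increasing. Hence $V(t)\to0$, and (5) gives $e^i(t)\to0$ for every $i$. ∎

### D. Proof of Corollary 1

Fix $s\ge\tau$ and agents $i,l$. Take a shortest path $i=i_0,i_1,\dots,i_r=l$, so that $0\le r\le D$. Put $\theta_0=0$ and $\theta_{q+1}=\theta_q+\tau^{i_{q+1}i_q}$, and note that $\theta_q\le D\tau$. For $t\ge s+D\tau$, iterating (7) along the path gives

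$$A^le^i(t)=A^le^l(t-\theta_r)-\sum_{q=0}^{r-1}A^lz^{i_qi_{q+1}}(t-\theta_q).$$

By the Cauchy–Schwarz inequality,

$$\|A^le^i(t)\|^2\le\Big(\frac12+D\|A^l\|^2\Big)\Big(2\|A^le^l(t-\theta_r)\|^2+\sum_{q=0}^{r-1}\|z^{i_qi_{q+1}}(t-\theta_q)\|^2\Big).$$

The edges of the path are distinct, and all time arguments are at least $s$. By (6), the last factor therefore has integral at most $V(s)$ over $[s+D\tau,\infty)$. Summing over $l$ and using $\|Ae^i\|\ge\sigma\|e^i\|$, we get

$$\int_{s+D\tau}^\infty\|e^i\|^2\,dt\le\frac1{\sigma^2}\Big(\frac m2+D\sum_l\|A^l\|^2\Big)V(s).$$

Now apply (8) at $s'=s+(D+1)\tau$. Since $V$ is non-increasing and non-negative,

$$2C\,V(s'+2C)\le\int_{s'}^\infty V\,dt\le C\,V(s).$$

As $s'+2C=s+T$, this is $V(s+T)\le V(s)/2$. Iterating from $s=\tau$ gives $V(t)\le2^{-\lfloor(t-\tau)/T\rfloor}V(\tau)$, and the error bound follows from (5). ∎
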